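\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\II}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title[Tamed SGHMC with discontinuous gradients]{Sharp Strong Convergence Rates for Tamed Stochastic Gradient Hamiltonian Monte Carlo with Discontinuous Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

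\begin{document}

\begin{abstract}
We determine how accurately underdamped Langevin dynamics can be simulated when the gradient of the objective itself has jumps, as it does for nonsmooth losses on a finite dataset. The gradient is the sum of a superlinear regular part and a discontinuous part, in any dimension and without convexity. We prove that the equation has a unique strong solution from every initial point. If the discontinuous part is bounded, tamed stochastic gradient Hamiltonian Monte Carlo with any fixed friction, step size $\lambda$ and batch size $b$ has root mean square error at most $(\lambda+\sqrt{\lambda/b})^{1-o(1)}$ on finite time intervals. With exact gradients the order is thus $1$, whereas no method using Brownian values at fixed times can exceed $3/4$ for overdamped dynamics. The exponent $2$ in the mean square is critical. In $L^p$ the order is $\min\{1,2/p\}$, and a matching lower bound holds for all such methods. If time integrals of the Brownian motion are also available, the optimal order is $\frac32\min\{1,2/p\}$. For ReLU networks of any depth we obtain order $1$ in probability with exact gradients.
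\end{abstract}

\maketitle

\section{Introduction}

Let $u(\theta)=\e[U(\theta,X)]$, $\theta\in\R^d$, be the objective of a stochastic optimization problem. Langevin algorithms look for its minimizers by sampling from $\pi_\beta\propto e^{-\beta u}$ with $\beta$ large. Write $h=\nabla u$. First-order algorithms, such as TUSLA \cite{LLRS}, discretize the overdamped equation
\begin{equation}\label{eq.over}
\dd L_t=-h(L_t)\,\dd t+\sqrt{2/\beta}\,\dd W_t .
\end{equation}
Momentum algorithms, such as stochastic gradient Hamiltonian Monte Carlo (SGHMC) \cite{CFG}, discretize the underdamped equation with friction $\gamma>0$,
\begin{equation}\label{eq.sde}
\dd Z_t=V_t\,\dd t,\qquad \dd V_t=-[\gamma V_t+h(Z_t)]\,\dd t+\sigma\,\dd W_t,\qquad \sigma=\sqrt{2\gamma/\beta}.
\end{equation}

Wang and Zhang \cite{WZ} combined SGHMC with taming \cite{HJK} in order to handle superlinear and discontinuous stochastic gradients. For strongly convex $u$ they proved that the resulting algorithm, tSGHMC, converges in Wasserstein-2 distance with order $1/4$. Their experiments also measure a pathwise quantity, the root mean square error (RMSE) against a fine-grid reference trajectory. In all of them the RMSE of tSGHMC is smaller than that of TUSLA.

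The existing theory does not explain this observation. Its continuity in average condition \cite{LNZ,WZ} lets each stochastic gradient jump, but requires the jumps to disappear on averaging over the data, so that $h$ is locally Lipschitz. On a finite dataset they do not disappear. In the real-data experiments of \cite{WZ}, on Conditional Value-at-Risk (CVaR) and ReLU networks, $h$ itself is discontinuous.

For \eqref{eq.over} the cost of a jump is known exactly in dimension one. The best order attainable from values of $W$ at fixed times drops from $1$ to $3/4$, in every $L^p$ \cite{Ell,MY22,MY23}. For \eqref{eq.sde} one might expect worse. The noise does not act on the variable in which the drift jumps, and the general theorems on pathwise uniqueness require continuity in that variable. This leads to the question studied here: \emph{when the gradient has jumps, does momentum improve or degrade the pathwise accuracy?}

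\subsection{Contributions}

The answer depends on the norm, and we find it for every $L^p$. Orders below are understood up to an arbitrarily small loss in the exponent.

First, we introduce a continuity in average condition in which the average is over the parameter instead of the data. It holds for subgradients of convex functions and for piecewise Lipschitz gradients, including those of deep ReLU networks. Under this condition \eqref{eq.sde} is strongly well posed from every initial point (Theorem~\ref{thm.wp}).

Second, when the discontinuous part of $h$ is bounded, the RMSE of tSGHMC has the same order as for smooth objectives: $1$ with exact gradients and $1/2$ with a fixed batch size (Theorem~\ref{thm.main}). The friction is arbitrary and fixed, and the objective may be nonconvex and superquadratic. A variant that also uses time integrals of $W$ has order $3/2$ (Theorem~\ref{thm.high}).

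Third, these orders hold in $L^p$ precisely for $p\le2$. For $p>2$ they become $2/p$ and $3/p$, and no method using the same kind of information does better (Theorem~\ref{thm.lower}). The cause is a sequence of rare, nearly tangential crossings of the jump. Thus, with exact gradients, the plain tamed Euler scheme for \eqref{eq.sde} has the optimal order in every $L^p$. This order exceeds the optimal overdamped order $3/4$ for $p<8/3$ and falls below it for $p>8/3$.

\subsection*{Notations}
We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $B(x,R)$ for an open ball. For a function $G$ on $\R^d$ put
\[\osc_\rho G(\theta)=\sup\{|G(x)-G(x')|:x,x'\in B(\theta,\rho)\}.\]
This is a lower semicontinuous function of $\theta$. We set $\sgn x=1$ for $x>0$ and $\sgn x=-1$ otherwise. Positive constants $c,C$ may change from line to line. They may depend on the data of the problem and on fixed exponents, but never on $\lambda$, $b$, $\rho$ or $n$.

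\section{Assumptions and Main Results}

\subsection{Setting}

Fix $\gamma,\beta,T>0$, $q\ge2$ and $m\ge0$. Let $h\colon\R^d\to\R^d$ be Borel, and let $H(\theta,X)$ be a stochastic estimate of $h(\theta)$. The initial condition $(\theta_0,\nu_0)$, the Brownian motion $W$ and the i.i.d.\ copies $X_{n,i}$ of $X$ are independent. For $0<\lambda\le1$ put $t_n=n\lambda$ and
\[\mathcal T_\lambda(\theta,z)=m\theta+\frac{z-m\theta}{\sqrt{1+\lambda|\theta|^{2q-2}}}.\]
The \textbf{tSGHMC} algorithm with batch size $b\in\mathbb N\cup\{\infty\}$ is
\begin{equation}\label{eq.alg}
\theta_{n+1}=\theta_n+\lambda\nu_n,\qquad
\nu_{n+1}=\nu_n-\lambda[\gamma\nu_n+\mathcal T_\lambda(\theta_n,\widehat H_n)]+\sigma(W_{t_{n+1}}-W_{t_n}).
\end{equation}
Here $\widehat H_n=b^{-1}\sum_{i\le b}H(\theta_n,X_{n,i})$, and $b=\infty$ means $\widehat H_n=h(\theta_n)$.

\begin{remark}
This is the algorithm of \cite{WZ}, with $q=2r+1$ in their notation, except that the taming factor contains $\lambda$ in place of $\gamma^{-1}$. The change makes the scheme consistent with \eqref{eq.sde} at fixed friction.
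\end{remark}

We also consider a variant which, following Hao, L\^e and Ling \cite{HLL}, evaluates the force along the line of free flight. Divide $[t_n,t_{n+1})$ into $\lceil\lambda^{-1/2}\rceil$ equal parts. On the part with left endpoint $s$, put $x_t=\theta_n+(s-t_n)\nu_n$ and $\widehat h_t=\mathcal T_{\lambda^2}(x_t,h(x_t))$. The variant is
\begin{equation}\label{eq.alg2}
\begin{split}
\theta_{n+1}&=\theta_n+\lambda\nu_n-\int_{t_n}^{t_{n+1}}(t_{n+1}-t)(\gamma\nu_n+\widehat h_t)\,\dd t+\sigma\int_{t_n}^{t_{n+1}}(W_t-W_{t_n})\,\dd t,\\
\nu_{n+1}&=\nu_n-\gamma(\theta_{n+1}-\theta_n)-\int_{t_n}^{t_{n+1}}\widehat h_t\,\dd t+\sigma(W_{t_{n+1}}-W_{t_n}).
\end{split}
\end{equation}

\subsection{Assumptions}

\begin{assumption}\label{a.init}
The variables $\theta_0$ and $\nu_0$ are independent, $\theta_0$ has a bounded density, and $\e\exp(c(|\theta_0|^q+|\nu_0|^2))<\infty$ for some $c>0$.
\end{assumption}

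\begin{assumption}\label{a.h}
We have $h=F+G$, and there are $c,L>0$ and $0\le\vartheta<q/2$ such that the following hold.
\begin{enumerate}
\item $F=\nabla u_0$, where $u_0(\theta)\ge c|\theta|^q$ and
\[|F(\theta)-F(\theta')|\le L(1+|\theta|+|\theta'|)^{q-2}|\theta-\theta'|.\]
\item $|G(\theta)|\le L(1+|\theta|)^\vartheta$, and for all $x\in\R^d$ and $0<\rho\le R\le1$,
\begin{equation}\label{eq.osc}
\frac1{|B(x,R)|}\int_{B(x,R)}\osc_\rho G(\theta)\,\dd\theta\le L(1+|x|)^\vartheta\,\frac\rho R .
\end{equation}
\end{enumerate}
\end{assumption}

The left side of \eqref{eq.osc} is a local averaged modulus of continuity in the sense of \cite{SP}. For a jump across a hyperplane through $x$ it is of order $\rho/R$. Section~\ref{sec.app} gives further examples.

\begin{assumption}\label{a.H}
For all $\theta$ we have $\e[H(\theta,X)]=h(\theta)$, and $\|H(\theta,X)\|_k\le C_k(1+|\theta|)^{q-1}$ for every $k\ge1$.
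\end{assumption}

No continuity of $H$ is required.

\subsection{Main Results}

\begin{theorem}\label{thm.wp}
Let Assumption~\ref{a.h} hold. Then \eqref{eq.sde} has a global strong solution from every initial condition, and pathwise uniqueness holds.
\end{theorem}

Let $(Z,V)$ be the solution started at $(\theta_0,\nu_0)$. For either scheme define
\[\mathrm{Err}_\lambda=\max_{t_n\le T}\big(|\theta_n-Z_{t_n}|+|\nu_n-V_{t_n}|\big).\]
The critical integrability exponent and the corresponding order are
\[p_*=\frac{2q}{q+2\vartheta}\in(1,2],\qquad \mathsf r(p)=\min\{1,p_*/p\}.\]
For $\vartheta=0$ we have $p_*=2$, however fast $F$ grows.

\begin{theorem}\label{thm.main}
Let Assumptions~\ref{a.init}--\ref{a.H} hold. For every $p\ge1$ and $\delta>0$ there is $C$ such that, for all $0<\lambda\le1$ and all $b$, the algorithm \eqref{eq.alg} satisfies
\[\|\mathrm{Err}_\lambda\|_p\le C\big(\lambda+\sqrt{\lambda/b}\big)^{\mathsf r(p)-\delta}.\]
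In particular, if $\vartheta=0$, the RMSE is at most $C(\lambda+\sqrt{\lambda/b})^{1-\delta}$.
\end{theorem}

\begin{theorem}\label{thm.high}
Let Assumptions~\ref{a.init} and \ref{a.h} hold. For every $p\ge1$ and $\delta>0$ there is $C$ such that the scheme \eqref{eq.alg2} satisfies $\|\mathrm{Err}_\lambda\|_p\le C\lambda^{\frac32\mathsf r(p)-\delta}$ for all $0<\lambda\le 1$.
\end{theorem}

Convergence in probability needs no growth conditions.

\begin{corollary}\label{cor.local}
Let $u\ge0$ be locally Lipschitz, and let $h$ be locally bounded and equal to $\nabla u$ almost everywhere. Suppose that \eqref{eq.osc} holds for $h$, and that Assumption~\ref{a.H} holds, with the polynomial factors replaced by locally bounded functions. Let $\theta_0$ have a bounded density and be independent of $\nu_0$. Then \eqref{eq.sde} has a unique global strong solution. Moreover, for every $\delta>0$ and any batch sizes $b=b(\lambda)$, the algorithm \eqref{eq.alg} satisfies
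\[\lim_{\lambda\to0}\p\Big(\mathrm{Err}_\lambda>\big(\lambda+\sqrt{\lambda/b}\big)^{1-\delta}\Big)=0 .\]
\end{corollary}

To state the lower bounds, let $d=1$ and define the minimal errors
\begin{align*}
\mathsf E_p(n)&=\inf\big\|Z_T-f(\theta_0,W_{s_1},\dots,W_{s_n})\big\|_p,\\
\mathsf E^+_p(n)&=\inf\Big\|Z_T-f\Big(\theta_0,W_{s_1},\dots,W_{s_n},\int_0^{s_1}W_t\,\dd t,\dots,\int_0^{s_n}W_t\,\dd t\Big)\Big\|_p .
\end{align*}
The infima run over all $s_1,\dots,s_n\in[0,T]$ and all Borel functions $f$. Such a method knows $h$ completely and has unlimited computing power.

\begin{theorem}\label{thm.lower}
For all $\gamma,\beta,T>0$ there is $\kappa>0$ with the following property. Let
\[u(\theta)=\tfrac\kappa2(|\theta|-1)^2,\qquad h(\theta)=\kappa\theta-\kappa\sgn\theta,\]
let $\theta_0$ be uniform on $[1,2]$, and let $\nu_0=0$. Then for every $p\ge1$, as $n\to\infty$,
\[\mathsf E_p(n)=n^{-\min\{1,\,2/p\}+o(1)},\qquad \mathsf E_p^+(n)=n^{-\frac32\min\{1,\,2/p\}+o(1)}.\]
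\end{theorem}

\begin{remark}
This example satisfies Assumptions~\ref{a.init} and \ref{a.h} with $q=2$ and $\vartheta=0$. So for $\vartheta=0$ and exact gradients, the exponents in Theorems~\ref{thm.main} and \ref{thm.high} are optimal for every $p$. For the same $u$, the analogue of $\mathsf E_p(n)$ for \eqref{eq.over} with a fixed initial point is of order $n^{-3/4}$ for every $p$ \cite{Ell,MY22}.
\end{remark}

\begin{remark}
All the results concern a fixed horizon $T$, and the constants depend on $T$, $d$ and $\beta$. We do not claim that $p_*$ is optimal when $\vartheta>0$. The scheme \eqref{eq.alg2} uses of order $\lambda^{-3/2}$ gradients, so it saves Brownian information but not gradient evaluations.
\end{remark}

\subsection{Related Works}

Wasserstein bounds for tamed kinetic schemes are given in \cite{JLS,LM,WZ}, and for SGHMC with discontinuous stochastic gradients in \cite{LNZ}. Strong order one for smooth superlinear forces is proved in \cite{DJW}. In all these works $h$ is locally Lipschitz.

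Strong well-posedness of kinetic equations was proved in \cite{CdR,FFPV} for drifts with more than $2/3$ of a derivative in position, on H\"older or high-integrability Sobolev scales. The recent preprint \cite{Half} reaches H\"older exponent $1/2$. These conditions exclude jumps in position. Without noise, Bouchut \cite{Bou} treated the Vlasov equation with forces of bounded variation, and Champagnat and Jabin \cite{CJ} used averaging along trajectories to treat $H^{3/4}$ forces. Those results concern almost every initial condition in phase space.

The closest numerical result is that of Hao, L\^e and Ling \cite{HLL}. They obtain strong orders up to $1$, in all $L^p$, for a tamed scheme with singular drift. Their drift may depend irregularly on the velocity, but it must have $2/3$ of a derivative in position with integrability exponent above $3d$, so it cannot jump there. Theorem~\ref{thm.lower} shows that no positive order can hold in all $L^p$ once jumps are allowed. Leobacher and Sz\"olgyenyi \cite{LS} prove order $1/4$ for piecewise Lipschitz drifts and degenerate noise. They need the noise to have a component normal to the jump set, which fails for \eqref{eq.sde}.

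For scalar nondegenerate equations with jumps, order $3/4$ is attained in \cite{MY22} and proved optimal in \cite{Ell,MY23}. Adaptive choice of the times can do better \cite{Yar}, and our lower bounds likewise concern fixed times. Lower bounds for methods that use integrals of $W$ are proved in \cite{EMY} for H\"older and Sobolev drifts. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\small
\caption{Strong orders in $L^p$ with exact gradients.}\label{tab}
\begin{tabular}{lllll}
\toprule
Work & Dynamics & Jumps in position & Information & Order\\
\midrule
\cite{Ell,MY22,MY23} & overdamped, $d=1$ & yes & $W$ & $3/4$, optimal\\
\cite{HLL} & kinetic & no & $W,\int W$ & up to $1$\\
Theorems~\ref{thm.main}, \ref{thm.lower} & kinetic & yes, $\vartheta=0$ & $W$ & $\min\{1,2/p\}$, optimal\\
Theorems~\ref{thm.high}, \ref{thm.lower} & kinetic & yes, $\vartheta=0$ & $W,\int W$ & $\frac32\min\{1,2/p\}$, optimal\\
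\bottomrule
\end{tabular}
\end{table}

Three earlier ideas enter our proofs. Linearizing along the segment between two solutions and applying Girsanov's theorem is standard in regularization by noise. Conditioning one interval into the past at each dyadic scale comes from shifted stochastic sewing \cite{Ger}. Comparing two noises that a method cannot distinguish is the coupling of noise technique of \cite{MY23}.

\section{Applications}\label{sec.app}

The following criteria can be combined, since \eqref{eq.osc} is preserved by linear combinations.

\begin{proposition}\label{prop.ex}
Let $|G(\theta)|\le C(1+|\theta|)^\vartheta$. Then \eqref{eq.osc} holds in each of the following cases.
\begin{enumerate}
\item $G(\theta)\in\partial f(\theta)$ for all $\theta$, where $f\colon\R^d\to\R$ is convex.
\item Outside a set $\Sigma$, the function $G$ is locally Lipschitz with $|\nabla G(\theta)|\le C(1+|\theta|)^\vartheta$. Here $\Sigma$ is a finite union of Lipschitz graphs over hyperplanes and zero sets of nonzero polynomials.
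\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app.ex}.
\end{proof}

\subsection{Newsvendor Problem and CVaR Minimization}
The newsvendor objective of \cite{WZ} is a positive definite quadratic form, plus a quartic regularizer, plus a Lipschitz convex function. Proposition~\ref{prop.ex}(1) gives Assumption~\ref{a.h} with $q=4$ and $\vartheta=0$ for every integrable demand law, discrete or not. The univariate CVaR problem is covered in the same way with $q=2$. In the risk allocation problem of \cite{WZ} on a finite dataset, the gradient of the loss is bounded and has bounded derivative outside finitely many Lipschitz graphs. Hence Proposition~\ref{prop.ex}(2) applies with $\vartheta=0$. In all three problems $H-h$ is bounded. Under Assumption~\ref{a.init} their RMSE is therefore at most $C(\lambda+\sqrt{\lambda/b})^{1-\delta}$.

\subsection{Nonlinear Regression}
Consider a ReLU network with $D$ affine layers, all of them trained, with squared loss on a finite dataset. Let $G$ be the gradient of the empirical loss computed by backpropagation. For each data point and each activation pattern, every preactivation is a polynomial in $\theta$. Let $\Sigma$ be the union of the zero sets of the nonzero polynomials among these. By induction on the layers, the activation pattern is locally constant outside $\Sigma$. There $G$ agrees locally with one of finitely many polynomials of degree at most $2D-1$.

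Thus Proposition~\ref{prop.ex}(2) applies with $\vartheta=2D-1$, and Corollary~\ref{cor.local} holds with any nonnegative $C^2$ regularizer, or with none. With the regularizer $\eta|\theta|^q$, where $\eta>0$ and $q>4D-2$, Theorem~\ref{thm.main} applies as well. For exact gradients it gives order $1$ for the mean error and order $q/(q+4D-2)$ for the RMSE.

\section{Proof of the Main Results}

\subsection{Proof Overview}

Each scheme is close to a process that solves \eqref{eq.sde} with the force evaluated at a distance at most $\rho$ from the current position. Up to small powers, $\rho=\lambda+\sqrt{\lambda/b}$ for \eqref{eq.alg} and $\rho=\lambda^{3/2}$ for \eqref{eq.alg2}. The upper bounds therefore reduce to one stability estimate, Proposition~\ref{prop.stab}.

The error is dominated by the solution of $\varphi''=A\varphi$, where $A\ge0$ is large near the jumps. A crossing at normal speed $v$ contributes about $1/|v|$ to $\int A$, and crossings with $|v|\le\varepsilon$ have probability about $\varepsilon^2$. So only moments of order below $2$ can stay bounded as $\rho\to0$, and the usual Gronwall bound $\exp\int A$ is useless. Lemma~\ref{lem.gron} is a Gronwall inequality that needs only a $p$-th moment of $\int A$. It works because a change in velocity needs time to become a change in position.

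The lower bound follows the same mechanism. A slow crossing turns a separation $a$ into $a^{2/3}$ with probability about $a^{2/3}$. Repeating this produces a separation of nearly unit size with probability about $a^{2/3+4/9+\cdots}=a^2$.

\subsection{Auxiliary Processes}

Let $(\F_t)$ be a filtration satisfying the usual conditions, for which $W$ is a Brownian motion and $(\theta_0,\nu_0)$ is $\F_0$-measurable. Let $S\le T$ be a stopping time.

\begin{definition}
Let $0<\rho\le1$. A continuous adapted process $(Y,U)$ started at $(\theta_0,\nu_0)$ is a \emph{$\rho$-approximate solution on $[0,S]$} if, on this interval,
\[\dd Y_t=U_t\,\dd t,\qquad \dd U_t=-[\gamma U_t+F(Y_t)+G(Y_t+y_t)+z_t]\,\dd t+\sigma\,\dd W_t,\]
where $y,z$ are progressively measurable and $|y_t|,|z_t|\le\rho$ for $t<S$.
\end{definition}

A solution of \eqref{eq.sde} is $\rho$-approximate for every $\rho$.

\subsection{Preliminary Estimates}

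In this subsection Assumption~\ref{a.h} holds, and the initial condition either is deterministic or satisfies Assumption~\ref{a.init}. Put $\mathcal V(\theta,\nu)=1+u_0(\theta)+|\nu|^2/2$.

\begin{lemma}\label{lem.energy}
Every $\rho$-approximate solution satisfies $\p(\sup_{t\le S}\mathcal V(Y_t,U_t)\ge x)\le Ce^{-cx}$ for all $x>0$. The constants do not depend on $\rho$, $S$, $y$ or $z$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app.lem}.
\end{proof}

Let $I_t=\int_0^tW_s\,\dd s$, and let $\xi$ be a standard Gaussian vector.

\begin{lemma}\label{lem.window}
Let $\rho\le1/e$ and $\Lambda=\log(1/\rho)$. Let $\omega\ge0$ be Borel with
\begin{equation}\label{eq.gauss}
\e\,\omega(x+\varsigma\xi)\le\frac{L_\omega}{\varsigma+\rho}\qquad\text{for all }x\in\R^d,\ 0\le\varsigma\le2\sigma .
\end{equation}
Then for every deterministic continuous curve $(x_t)$, every $0<\ell\le1$ and every $p\in[1,2]$,
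\[\Big\|\int_\ell^{2\ell}\omega(x_t+\sigma I_t)\,\dd t\Big\|_p\le CL_\omega\,\ell^{-1/2}\Lambda^{1-1/p}.\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app.lem}.
\end{proof}

\begin{lemma}\label{lem.gron}
Let $p\in[1,2]$, $0<\tau\le1$ and $\eta=1/200$. Let $A\ge0$ be bounded and progressively measurable, and suppose that for all $s\ge0$ and $0<\ell\le\tau$,
\begin{equation}\label{eq.A}
\e\Big[\Big(\int_{s+\ell}^{s+2\ell}A_t\,\dd t\Big)^p\,\Big|\,\F_s\Big]^{1/p}\le\frac{\eta}{\sqrt{\ell\tau}} .
\end{equation}
Let $\varphi''=A\varphi$, with $\varphi(0)=\rho>0$ deterministic and $\varphi'(0)=0$. Then for all $t\ge0$,
\[\|\varphi(t)\|_p+\|\varphi'(t)\|_p\le7^{1+t/\tau}\rho\,\Big(\frac1\tau+\Big\|\int_0^\tau A_s\,\dd s\Big\|_p\Big).\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app.lem}.
\end{proof}

\begin{proposition}\label{prop.stab}
On $[0,S]$, let $(Z,V)$ solve \eqref{eq.sde} from $(\theta_0,\nu_0)$, and let $(Y,U)$ be a $\rho$-approximate solution. Put $\mathcal D=\sup_{t\le S}(|Y_t-Z_t|+|U_t-V_t|)$, and let $\delta>0$.
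\begin{enumerate}
\item If the initial condition is deterministic, then $\e\mathcal D\le C\rho^{2/3-\delta}$.
\item Under Assumption~\ref{a.init}, $\|\mathcal D\|_p\le C\rho^{\mathsf r(p)-\delta}$ for every $p\ge1$.
\end{enumerate}
The constants do not depend on $\rho$, $S$, $y$ or $z$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app.stab}.
\end{proof}

\subsection{Proof of the Main Theorems}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm.wp}}]
It suffices to treat deterministic initial points. Letting $\rho\to0$ in Proposition~\ref{prop.stab}(1) gives pathwise uniqueness on every stochastic interval $[0,S]$.

For $G=0$ the coefficients are locally Lipschitz, and Lemma~\ref{lem.energy} excludes explosion. For bounded $G$, Girsanov's theorem then gives a weak solution, which is strong by the Yamada--Watanabe theorem \cite[Section~5.3]{KS}. In general, let $\chi_R$ be a smooth cutoff equal to $1$ on $B(0,R)$. The function $\chi_RG$ is bounded and satisfies Assumption~\ref{a.h}(2). By uniqueness the corresponding solutions agree until they leave $B(0,R)$. By Lemma~\ref{lem.energy} the exit times tend to infinity.
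\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm.main} and \ref{thm.high}}]
For \eqref{eq.alg}, put $\rho_0=\lambda+\sqrt{\lambda/b}$ and $x_t=\theta_n$ on $[t_n,t_{n+1})$. For \eqref{eq.alg2}, put $\rho_0=\lambda^{3/2}$; the points $x_t$ are already defined. The taming map satisfies
\begin{equation}\label{eq.tame}
|\mathcal T_\lambda(\theta,z)|\le m|\theta|+\frac{C\lambda^{-1/2}|z|}{(1+|\theta|)^{q-1}},\qquad
|\mathcal T_\lambda(\theta,z)-z|\le\lambda|\theta|^{2q-2}(|z|+m|\theta|).
\end{equation}
The first bound and the discrete Gronwall inequality give, for both schemes and every $k$,
\begin{equation}\label{eq.crude}
\big\|\max_{t_n\le T}(|\theta_n|+|\nu_n|)\big\|_k\le C_k\lambda^{-1}.
\end{equation}
In particular we may assume that $\lambda$ is small.

\emph{Step 1: an auxiliary process.} Fix a small $\varepsilon>0$. Let $n_*$ be the minimum of $\lfloor T/\lambda\rfloor$ and the first $n$ with $|\theta_n|+|\nu_n|>\lambda^{-\varepsilon}$. On $[0,t_{n_*}]$ define
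\[\dd Y_t=U_t\,\dd t,\qquad\dd U_t=-[\gamma U_t+h(x_t)]\,\dd t+\sigma\,\dd W_t,\qquad(Y_0,U_0)=(\theta_0,\nu_0).\]
For a quantity indexed by the times or steps in this interval, write $\Xi\prec a$ if $\|\sup|\Xi|\|_k\le C_{k,\varepsilon}\lambda^{-C_0\varepsilon}a$ for every $k$, with $C_0$ depending only on $q$. Since $h(x_t)\prec1$, we have $Y_t,U_t\prec1$, and $U_t-U_{t_n}\prec\sqrt\lambda$ for $t\in[t_n,t_{n+1}]$. Put $P_n=Y_{t_n}-\theta_n$ and $Q_n=U_{t_n}-\nu_n$. We claim that
\begin{equation}\label{eq.close}
P_n\prec\rho_0,\qquad Q_n\prec\rho_0,\qquad x_t-Y_t\prec\rho_0,\qquad F(x_t)-F(Y_t)\prec\rho_0 .
\end{equation}
The last relation follows from the third and Assumption~\ref{a.h}(1).

\emph{Step 2: the claim for \eqref{eq.alg}.} Let
\[R_n=\sum_{j<n}\int_{t_j}^{t_{j+1}}(U_t-U_{t_j})\,\dd t,\qquad N_n=\lambda\sum_{j<n}\big[\mathcal T_\lambda(\theta_j,\widehat H_j)-h(\theta_j)\big].\]
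The Brownian part of $R_n$ is a sum of independent centered Gaussian vectors with variances of order $\lambda^3$. Its drift part is $\prec\lambda$. Hence $R_n\prec\lambda$.

The variables $\widehat H_j-h(\theta_j)$ are martingale differences. By Assumption~\ref{a.H} and the Marcinkiewicz--Zygmund inequality, their conditional $L^k$ norms are at most $C_kb^{-1/2}(1+|\theta_j|)^{q-1}$. Burkholder's inequality and \eqref{eq.tame} give $N_n\prec\rho_0$. Now
\[Q_n=N_n-\gamma R_n-\gamma\lambda\sum_{j<n}Q_j,\qquad P_n=R_n+\lambda\sum_{j<n}Q_j .\]
Gronwall's inequality gives $P_n,Q_n\prec\rho_0$. Since $Y_t-Y_{t_n}\prec\lambda$ on each step, \eqref{eq.close} follows.

\emph{Step 3: the claim for \eqref{eq.alg2}.} Here
\begin{align*}
Q_n+\gamma P_n&=\int_0^{t_n}[\widehat h_t-h(x_t)]\,\dd t\prec\lambda^2,\\
P_{n+1}&=P_n+\big(\lambda-\tfrac12\gamma\lambda^2\big)Q_n-\int_{t_n}^{t_{n+1}}(t_{n+1}-t)\big[\gamma(U_t-U_{t_n})+h(x_t)-\widehat h_t\big]\,\dd t .
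\end{align*}
The last integral is $\prec\lambda^{5/2}$, so Gronwall's inequality gives $P_n,Q_n\prec\lambda^{3/2}$. On each step, both $Y_t-Y_{t_n}-(t-t_n)U_{t_n}$ and $x_t-\theta_n-(t-t_n)\nu_n$ are $\prec\lambda^{3/2}$. This proves \eqref{eq.close}.

\emph{Step 4: conclusion.} Let $\rho=\lambda^{-(C_0+1)\varepsilon}\rho_0$, which is at most $1$ for small $\varepsilon$ and $\lambda$. Put $y_t=x_t-Y_t$ and $z_t=F(x_t)-F(Y_t)$. Let $S$ be the minimum of $t_{n_*}$ and the first time at which $|y_t|\vee|z_t|>\rho$. Include all the data $X_{n,i}$ in $\F_0$. Then $(Y,U)$ is a $\rho$-approximate solution on $[0,S]$.

By \eqref{eq.close}, Markov's inequality and Lemma~\ref{lem.energy}, outside an event of probability $O(\lambda^K)$ for every $K$,
\[S=t_{n_*},\qquad\max_{n\le n_*}(|P_n|+|Q_n|)\le\rho,\qquad\sup_{t\le S}(|Y_t|+|U_t|)\le\lambda^{-\varepsilon}-1 .\]
These relations force $n_*=\lfloor T/\lambda\rfloor$, and so $\mathrm{Err}_\lambda\le\rho+\mathcal D$. On the exceptional event use \eqref{eq.crude}, Lemma~\ref{lem.energy} and the Cauchy--Schwarz inequality. Proposition~\ref{prop.stab}(2) then gives $\|\mathrm{Err}_\lambda\|_p\le C\rho^{\mathsf r(p)-\varepsilon}$. Since $\lambda^{-1}\le4\rho_0^{-2}$ and $\varepsilon$ is arbitrarily small, both theorems follow.
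\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor.local}}]
Let $F(\theta)=|\theta|^{q-2}\theta$. Replace $h$ by $F+\chi_R(h-F)$ and $H$ by $F+\chi_R(H-F)$. The new coefficients satisfy Assumptions~\ref{a.h} and \ref{a.H} with $\vartheta=0$. As in the proof of Theorem~\ref{thm.wp}, we obtain a unique strong solution up to the exit time from each $B(0,R)$.

By Girsanov's theorem and localization, the position of the modified solution has an absolutely continuous law at each $t>0$. Before the exit time, the locally Lipschitz function $t\mapsto u(Z_t)$ therefore has derivative $\langle h(Z_t),V_t\rangle$ almost everywhere. It follows that
\[u(Z_t)+\tfrac12|V_t|^2+\tfrac12\sigma^2d\,(T-t),\]
stopped at that time, is a nonnegative local supermartingale. Hence $\sup|V_t|$ is bounded in probability uniformly in $R$, and so is $\sup|Z_t|\le|\theta_0|+T\sup|V_t|$. The solution is global.

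Now condition on $|\theta_0|\vee|\nu_0|\le K$, so that Assumption~\ref{a.init} holds. Suppose that the solution stays in $B(0,R-1)$ and that the modified scheme has error less than $1$. Then the modified and the original schemes coincide. Apply Theorem~\ref{thm.main} with $p=1$ and Markov's inequality, and let $\lambda\to0$, then $R\to\infty$, then $K\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm.lower}}]
The upper bounds follow from Theorems~\ref{thm.main} and \ref{thm.high} with $\lambda=T/n$ and $b=\infty$. We prove the lower bounds for large $n$.

Let $g''+\gamma g'+\kappa g=0$, with $g(0)=0$ and $g'(0)=1$. For $\kappa=0$ we have $g'(t)=e^{-\gamma t}$. We can therefore fix $\kappa>0$ so small that $g'\ge c$, and hence $g(t)\ge ct$, on $[0,T]$. Fix a method with times $s_1,\dots,s_n$ and output $\widehat Z$.

\emph{Step 1: an invisible shift.} Let $w$ be adapted and absolutely continuous, with $w_0=0$ and $\int_0^T\dot w_t^2\,\dd t\le C$. Suppose that $\widetilde W=W+w$ gives the method the same information as $W$. By Girsanov's theorem, $\widetilde W$ is a Brownian motion under an equivalent measure $\widetilde\p$ that agrees with $\p$ on $\F_0$. Each moment of $\dd\p/\dd\widetilde\p$ is bounded by a constant.

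Let $\widetilde Z$ be the position of the strong solution driven by $\widetilde W$, and let $D=\widetilde Z-Z$. The law of $\widetilde Z_T-\widehat Z$ under $\widetilde\p$ is the law of $Z_T-\widehat Z$ under $\p$. The triangle and H\"older inequalities give, for all $a>0$ and $\varepsilon\in(0,1)$,
\begin{equation}\label{eq.twopoint}
\p(D_T\ge2a)\le C_\varepsilon\,\p(|Z_T-\widehat Z|\ge a)^{1-\varepsilon}.
\end{equation}
By variation of constants,
\begin{equation}\label{eq.D}
D_t=D_t^0+\kappa\int_0^tg(t-s)(\sgn\widetilde Z_s-\sgn Z_s)\,\dd s,\qquad D^0_t=\sigma\int_0^tg'(t-s)w_s\,\dd s .
\end{equation}
The integrand in the first integral is nonnegative whenever $D_s\ge0$. In the next two steps we choose $w$ so that, on a suitable event,
\begin{equation}\label{eq.seed}
D_t\ge a_1+2\kappa\int_{T/2}^tg(t-s)\II_{\{-D_s<Z_s\le0\}}\,\dd s\qquad\text{for all }t\in[T/2,T].
\end{equation}

\emph{Step 2: methods using values of $W$.} Take $w_t=\dist(t,\{0,s_1,\dots,s_n\})$. Then $D^0>0$ on $(0,T]$, and $D^0_t\ge c\int_0^{T/2}w_s\,\dd s\ge c/n$ for $t\ge T/2$. Since $\theta_0\ne0$, we have $D=D^0$ near time $0$. At a first positive zero of $D$, equation \eqref{eq.D} would give $D\ge D^0>0$. So $D$ stays positive, and \eqref{eq.seed} holds almost surely with $a_1=c/n$. In this case put $N_0=1$.

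\emph{Step 3: methods also using integrals.} Divide $[T/8,T/4]$ into $4n$ cells of length $\lambda=T/(32n)$. At least $3n$ of them have no $s_i$ in their interior. For the left endpoint $r$ of such a cell, let
\[C_r=\{1\le V_r\le2,\ |Z_r+\lambda V_r/2|\le\lambda/8\},\qquad N_0=\sum_r\II_{C_r}.\]
Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. If $N_0=0$, let $w=0$. Otherwise let $r$ be the first endpoint for which $C_r$ occurs, and put
\[w=B',\qquad B(t)=\lambda^{3/2}\chi((t-r)/\lambda).\]
This shift is adapted, and $\int\dot w^2\le\int(\chi'')^2$. Both $w$ and its integral vanish outside the cell, so the information is unchanged. Integration by parts gives $D^0=\sigma B+O(\lambda^{5/2})$ and $(D^0)'=O(\sqrt\lambda)$.

Let $\Omega_1$ be the event that $|V_t-V_s|\le1/10$ whenever $s,t\le T$ and $|t-s|\le\sqrt\lambda$. The $1/3$-H\"older norm of $V$ has all moments, so $\p(\Omega_1^c)=O(n^{-K})$ for every $K$. We work on $\Omega_1\cap\{N_0>0\}$.

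Strong solutions are nonanticipative, so $D=0$ up to time $r$. On $[r,r+\sqrt\lambda]$ we have $|D'|\le C\sqrt\lambda$. Hence $Z$ and $\widetilde Z$ both increase there, with speeds in $[1/2,3]$. Moreover,
\[Z_{r+\lambda/4}\le-\lambda/10,\qquad Z_{r+3\lambda/4}\ge\lambda/20 .\]
So $Z$ crosses $0$ at a time $r_0$ in the middle half of the cell. From time $r$ until one of the two paths reaches $0$, we have $D=D^0$. This is $O(\lambda^{3/2})$, and it is at least $\sigma\lambda^{3/2}/2$ on the middle half. Thus $\widetilde Z$ crosses first, at a time $\widetilde r_0\le r_0-\sigma\lambda^{3/2}/6$.

For $t\ge r+\sqrt\lambda$, equation \eqref{eq.D} becomes
\[D_t=D_t^1+\kappa\int_{r+\sqrt\lambda}^tg(t-s)(\sgn\widetilde Z_s-\sgn Z_s)\,\dd s,\]
where
\[D^1_t=D^0_t+2\kappa\int_{\widetilde r_0}^{r_0}g(t-s)\,\dd s\ge c\lambda^{3/2}(t-r_0)-C\lambda^{5/2}>0 .\]
The argument of Step 2 shows that $D$ stays positive. Therefore \eqref{eq.seed} holds on $\Omega_1\cap\{N_0>0\}$ with $a_1=cn^{-3/2}$.

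\emph{Step 4: amplification by slow crossings.} Fix an integer $k\ge0$. From now on constants may depend on $k$. Let $\Delta=T/(4k+2)$ and $T_j=T/2+(2j-1)\Delta$, so that $T_{k+1}=T$. Define $a_{j+1}=c_1a_j^{2/3}$, with $c_1>0$ specified below. For $1\le j\le k$ put
\[E_j(s)=\Big\{|Z_s+a_j/2|\le a_j/8,\ \sup_{0\le t\le a_j^{2/3}/8}|V_{s+t}|\le a_j^{1/3}\Big\},\qquad N_j=\int_{T_j}^{T_j+\Delta}\II_{E_j(s)}\,\dd s .\]
On $E_j(s)$ the path $Z$ stays in $(-a_j,0)$ for a time $a_j^{2/3}/8$, which is at most $\Delta/2$ for large $n$. Suppose that $D\ge a_j$ on $[T_j,T]$ and that $N_j>0$. Then \eqref{eq.seed} gives $D\ge a_{j+1}$ on $[T_{j+1},T]$, with $c_1=\kappa g(\Delta/2)/4$. Put $\alpha=(2/3)^k$ and $N=N_0N_1\cdots N_k$. By induction,
\begin{equation}\label{eq.amp}
D_T\ge a_{k+1}\ge c\,a_1^\alpha\qquad\text{whenever $N>0$ and \eqref{eq.seed} holds.}
\end{equation}

\emph{Step 5: the probability of these crossings.} Let $\Q$ be the measure obtained by removing the bounded drift $\kappa\sgn Z$. Under $\Q$, the pair $(Z,V)$ solves a linear equation. Its transition covariance is nondegenerate for $t>0$, and its determinant is asymptotic to $\sigma^4t^4/12$ as $t\to0$. The transition density is therefore at most $Ct^{-2}$ for $t\le T$. It is bounded below when both states are bounded and $t\le T$ is bounded away from $0$.

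Given a state with $|Z_s+a_j/2|\le a_j/8$ and $|V_s|\le a_j^{1/3}/2$, the event $E_j(s)$ has probability at least $c$, by Brownian scaling. These states form a set of area $a_j^{4/3}/4$. In Step 3 we also have $\Q(C_r)\ge c\lambda$. Each of these events leaves the state bounded, so the Markov property gives
\[\e_\Q N\ge c\prod_{j=1}^ka_j^{4/3}.\]

For the second moment, bound $N_j$ by the time $N_j'$ spent in $\{|Z|\le a_j,\ |V|\le a_j^{1/3}\}$ during $[T_j,T_j+\Delta]$. Then
\[\e_\Q[(N_j')^2\mid\F_{T_j-\Delta}]\le Ca_j^{4/3}\int_0^\Delta\min\{1,a_j^{4/3}t^{-2}\}\,\dd t\le Ca_j^2 .\]
Next, given $\theta_0$, consider the Gaussian vector $(Z_r,(Z_{r'}-Z_r)/(r'-r))$. Its covariance extends continuously to $r=r'$ and is nondegenerate on $[T/8,T/4]^2$. Hence $\Q(C_r\cap C_{r'})\le C\lambda^2/|r-r'|$ for $r\ne r'$, and $\e_\Q N_0^2\le C\log n$. Successive conditioning and the Cauchy--Schwarz inequality yield
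\[\Q(N>0)\ge\frac{(\e_\Q N)^2}{\e_\Q N^2}\ge\frac c{\log n}\prod_{j=1}^ka_j^{2/3}\ge\frac{c\,a_1^{2(1-\alpha)}}{\log n}.\]

The density $\dd\Q/\dd\p$ has all moments, so $\p(N>0)\ge c_\varepsilon\Q(N>0)^{1+\varepsilon}$. The event $\Omega_1^c$ is negligible in comparison. By \eqref{eq.twopoint} and \eqref{eq.amp}, for every $\delta>0$,
\[\e|Z_T-\widehat Z|^p\ge c\,a_1^{p\alpha+2(1-\alpha)+\delta},\]
with $c$ independent of the method. Take $k=0$ if $p\le2$, and take $k$ arbitrarily large if $p>2$. Since $a_1=c/n$ in Step 2 and $a_1=cn^{-3/2}$ in Step 3, both lower bounds follow.
\end{proof}

\appendix

\section{Proofs of Results in Section~\ref{sec.app}}\label{app.ex}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop.ex}}]
(1) Fix $\theta$, and put $f_\theta(y)=f(y)-f(\theta)-\langle G(\theta),y-\theta\rangle$. This function is convex and nonnegative, and $G(y)-G(\theta)$ is a subgradient of it at $y$. Let $k_\rho$ be the uniform density on $B(0,4\rho)$. For $y\in B(\theta,\rho)$, the subgradient inequality and Jensen's inequality on balls of radius $2\rho$ give
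\[\rho\,|G(y)-G(\theta)|\le\sup_{B(\theta,2\rho)}f_\theta\le2^d(k_\rho*f_\theta)(\theta)=2^d(k_\rho*f-f)(\theta).\]
Let $\chi\ge0$ be smooth, equal to $1$ on $B(x,R)$ and supported in $B(x,2R)$, with $|\nabla^2\chi|\le CR^{-2}$. Then $k_\rho*\chi-\chi$ has integral zero, is supported in $B(x,6R)$, and is bounded by $C\rho^2R^{-2}$. Therefore
\[\int_{B(x,R)}\osc_\rho G\le\frac C\rho\int\chi\,(k_\rho*f-f)=\frac C\rho\int(f-f(x))(k_\rho*\chi-\chi)\le C(1+|x|)^\vartheta\rho R^{d-1}.\]

(2) For $\theta\in B(x,R)$ we have $\osc_\rho G(\theta)\le C(1+|x|)^\vartheta(\rho+\II_{\{\dist(\theta,\Sigma)<\rho\}})$. It remains to use the bound
\[|\{\theta\in B(x,R):\dist(\theta,\Sigma)<\rho\}|\le C\rho R^{d-1}.\]
For a Lipschitz graph it follows from Fubini's theorem. For the zero set of a nonzero polynomial it is Wongkew's theorem \cite{Won}, with $C$ depending only on $d$ and the degree.
\end{proof}

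\section{Proofs of the Preliminary Estimates}

\subsection{Proofs of the Lemmas}\label{app.lem}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem.energy}}]
Write $\mathcal V_t=\mathcal V(Y_t,U_t)$. By It\^o's formula,
\[\dd\mathcal V_t=\big[-\gamma|U_t|^2-\langle U_t,G(Y_t+y_t)+z_t\rangle+\tfrac12\sigma^2d\big]\,\dd t+\sigma\langle U_t,\dd W_t\rangle .\]
Since $2\vartheta<q$, the drift is at most $C_1\mathcal V_t$. The quadratic variation grows at rate at most $2\sigma^2\mathcal V_t$. For $c\le1$, the process $\exp(ce^{-(C_1+\sigma^2)t}\mathcal V_t)$ stopped at $S$ is thus a nonnegative local supermartingale. Its initial value is integrable for small $c$, because $u_0\le C(1+|\theta|^q)$. The maximal inequality gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem.window}}]
Call the integral $M$. Each coordinate of $I_t$ has variance $t^3/3$, so $\e M\le CL_\omega\ell^{-1/2}$. For $s<t$, the variable $I_t$ is the sum of $I_s+(t-s)W_s$ and an independent term. Given $I_s$, each coordinate of $W_s$ has variance $s/4$. So given $I_s$, the vector $I_t$ is an isotropic Gaussian with variance at least $s(t-s)^2/4$ per coordinate. By \eqref{eq.gauss},
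\begin{equation}\label{eq.two}
\e[\omega(x_t+\sigma I_t)\mid I_s]\le\frac{CL_\omega}{\sqrt s\,(t-s)+\rho}.
\end{equation}
Consequently
\[\e M^2\le CL_\omega^2\ell^{-3/2}\int_\ell^{2\ell}\!\!\int_s^{2\ell}\frac{\dd t\,\dd s}{\sqrt\ell\,(t-s)+\rho}\le CL_\omega^2\ell^{-1}\Lambda .\]
Finally, $\e M^p\le(\e M)^{2-p}(\e M^2)^{p-1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem.gron}}]
Put $\psi=\varphi'$. Both $\varphi$ and $\psi$ are nonnegative, nondecreasing, continuous and adapted. They are bounded on bounded time intervals.

Let $\ell_j=2^{-j}\tau$. For $t\in[k\tau,(k+1)\tau)$ and $j\ge0$, put $t^{(j)}=\ell_j(\lfloor t/\ell_j\rfloor-1)_+$. These times increase to $t$, starting from $t^{(0)}=(k-1)_+\tau$, and $t-t^{(j-1)}\le4\ell_j$. Taylor's formula gives
\begin{equation}\label{eq.taylor}
\begin{split}
\varphi(t)&=\varphi(t^{(0)})+(t-t^{(0)})\psi(t^{(0)})+\int_{t^{(0)}}^t(t-s)\,\dd\psi(s)\\
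&\le\varphi(t^{(0)})+2\tau\psi(t^{(0)})+\sum_{j\ge1}4\ell_j\big[\psi(t^{(j)})-\psi(t^{(j-1)})\big].
\end{split}
\end{equation}
If $t\in[i\ell_j,(i+1)\ell_j)$, then $t^{(j)}=(i-1)_+\ell_j$ and $t^{(j-1)}\ge(i-3)_+\ell_j$. The $j$-th term vanishes for $i=0$. For $i\ge1$ define
\[\Delta_{j,i}=\psi((i-1)\ell_j)-\psi((i-3)_+\ell_j),\qquad\xi_{j,i}=4\ell_j\int_{i\ell_j}^{(i+1)\ell_j}A_t\,\dd t .\]
Multiplying \eqref{eq.taylor} by $A_t$ and integrating, we obtain
\begin{equation}\label{eq.psi}
\psi((k+1)\tau)\le\psi(k\tau)+\big[\varphi(t^{(0)})+2\tau\psi(t^{(0)})\big]\int_{k\tau}^{(k+1)\tau}A_t\,\dd t+\sum_{j\ge1}\sum_i\Delta_{j,i}\,\xi_{j,i}.
\end{equation}
Here $i\ge1$ runs over the intervals of level $j$ inside $[k\tau,(k+1)\tau)$.

Fix $j$, and restrict $i$ to one parity. Put $\Psi=\psi((k+1)\tau)$ and $c_j=4\eta2^{-j/2}$. The $\Delta_{j,i}$ are increments of $\psi$ over nonoverlapping intervals, so $\sum_i\Delta_{j,i}\le\Psi$ and $\sum_i\Delta_{j,i}^p\le\Psi^p$. The variable $\Delta_{j,i}$ is $\F_{(i-1)\ell_j}$-measurable, and $\xi_{j,i}$ is $\F_{(i+1)\ell_j}$-measurable. By \eqref{eq.A},
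\[\e[\xi_{j,i}^p\mid\F_{(i-1)\ell_j}]\le c_j^p .\]
Split $\xi_{j,i}$ into its conditional mean and a centered part. The conditional means contribute at most $c_j\Psi$ to $\sum_i\Delta_{j,i}\xi_{j,i}$. The remaining terms $d_i$ are martingale differences with $\e|d_i|^p\le(2c_j)^p\,\e\Delta_{j,i}^p$. By the von Bahr--Esseen inequality $\e|\sum d_i|^p\le2\sum\e|d_i|^p$ \cite{vBE}, their sum has norm at most $4c_j\|\Psi\|_p$.

Summing over both parities and over $j$, the double sum in \eqref{eq.psi} has norm at most
\[10\sum_{j\ge1}c_j\|\Psi\|_p\le100\eta\|\Psi\|_p=\tfrac12\|\Psi\|_p .\]
It can be absorbed into the left side.

Let $v_k=\tau^{-1}\|\varphi(k\tau)\|_p+\|\psi(k\tau)\|_p$. For $k\ge1$, apply \eqref{eq.A} with $s=(k-1)\tau$ and $\ell=\tau$. The middle term of \eqref{eq.psi} then has norm at most $2\eta v_k$, so $\|\Psi\|_p\le3v_k$. Since $\varphi((k+1)\tau)\le\varphi(k\tau)+\tau\Psi$, we get $v_{k+1}\le7v_k$. For $k=0$, inequality \eqref{eq.psi} gives $\|\Psi\|_p\le2\rho\|\int_0^\tau A\|_p$, so $v_1\le\rho(\tau^{-1}+4\|\int_0^\tau A\|_p)$. The claim follows by induction and monotonicity.
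\end{proof}

\subsection{Proof of the Stability Estimate}\label{app.stab}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop.stab}}]
By Lemma~\ref{lem.energy}, each moment of $\mathcal D$ is bounded uniformly in $\rho$. So we may assume that $\rho$ is small. We first treat $1\le p<p_*$. Choose $p'\in(p,p_*)$. The inequality $p'<p_*$ is equivalent to $2\vartheta/q+2-2/p'<1$, so there is $\alpha$ with
\begin{equation}\label{eq.alpha}
\max\Big\{1-\frac1q,\ \frac{2\vartheta}q+2-\frac2{p'}\Big\}<\alpha<1 .
\end{equation}
Put $\Lambda=\log(1/\rho)$ and $\tau=\Lambda^{-\alpha}$.

\emph{Step 1: localization.} Let $\zeta$ be the minimum of $S$ and the first time $t$ at which
\[\mathcal V(Y_t,U_t)\vee\mathcal V(Z_t,V_t)\ge K\Lambda\qquad\text{or}\qquad\sup_{(t-2\tau)_+\le s\le t}|W_t-W_s|\ge K\sqrt{\tau\Lambda}.\]
For a large constant $K$, Lemma~\ref{lem.energy} and the Gaussian tail bound give $\p(\zeta<S)\le C\rho^4$. Before $\zeta$, both positions lie in a ball $\mathcal B=B(0,C\Lambda^{1/q})$. Both velocities are at most $C\Lambda^{1/2}$, and the drifts of both velocities are at most $C\Lambda^{1-1/q}$.

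\emph{Step 2: a linear majorant.} Let $D=Y-Z$ and $\omega=\rho^{-1}\II_{\mathcal B}\,\osc_{2\rho}G$. For $t<\zeta$, cut the segment from $Z_t$ to $Y_t$ into $\lfloor|D_t|/\rho\rfloor+1$ equal pieces, and replace the last endpoint by $Y_t+y_t$. The two endpoints of a piece are at distance less than $2\rho$ from every point of that piece. Averaging over each piece and summing gives
\[|G(Y_t+y_t)-G(Z_t)|\le(|D_t|+\rho)\int_0^1\omega(Z_t+\mu D_t)\,\dd\mu .\]
Hence $|D_t''+\gamma D_t'|\le A_t(|D_t|+\rho)$ for almost every $t<\zeta$, where
\[A_t=\II_{\{t<\zeta\}}\Big(C\Lambda^{1-2/q}+\int_0^1\omega(Z_t+\mu D_t)\,\dd\mu\Big).\]
Since $D_0=D_0'=0$, we obtain $|D_t'|\le\int_0^tA_s(|D_s|+\rho)\,\dd s$. Let $\varphi$ be as in Lemma~\ref{lem.gron}. The comparison principle for Volterra inequalities yields
\begin{equation}\label{eq.major}
|D_t|+\rho\le\varphi(t),\qquad|D_t'|\le\varphi'(t)\qquad\text{for }t\le\zeta .
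\end{equation}

The function $\omega$ satisfies \eqref{eq.gauss} with $L_\omega=C\Lambda^{\vartheta/q}$. For $\varsigma\le2\rho$ this follows from $\omega\le C\Lambda^{\vartheta/q}/\rho$. For $\varsigma>2\rho$, cover $\R^d$ by a lattice of balls of radius $\varsigma\wedge1$. Apply \eqref{eq.osc} to the balls that meet $\mathcal B$, and sum against the Gaussian density.

\emph{Step 3: verification of \eqref{eq.A}.} Fix $\mu$, $s$ and $\ell\le\tau$. We work on $\{s<\zeta\}$, since otherwise the integral in \eqref{eq.A} vanishes. The process $P=Z+\mu D$ satisfies $\dd P_t'=\Gamma_t\,\dd t+\sigma\,\dd W_t$, where $\Gamma$ is a convex combination of the two drifts. Let
\[\Gamma^0=-\gamma P_s'-\mu F(Y_s)-(1-\mu)F(Z_s),\]
which is $\F_s$-measurable. For $s\le t\le s+2\tau$ and $t<\zeta$, Step 1 gives
\[|P_t'-P_s'|\le C\tau\Lambda^{1-1/q}+C\sqrt{\tau\Lambda}\le C\sqrt{\tau\Lambda}.\]
Over the same times $F(Y)$ and $F(Z)$ change by at most $C\Lambda^{1-2/q}\tau\Lambda^{1/2}$. The terms involving $G$ and $z$ are at most $C\Lambda^{\vartheta/q}$. By \eqref{eq.alpha},
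\[\int_s^{s+2\ell}\II_{\{t<\zeta\}}|\Gamma_t-\Gamma^0|^2\,\dd t\le C\big(\tau^2\Lambda+\tau^3\Lambda^{3-4/q}+\tau\Lambda^{2\vartheta/q}\big)\le C .\]

Remove the drift $\II_{\{t<\zeta\}}(\Gamma_t-\Gamma^0)$ on $[s,s+2\ell]$ by Girsanov's theorem. Given $\F_s$, each moment of the density and of its inverse is bounded by a constant. Under the new measure, $P$ agrees until $\zeta$ with an $\F_s$-measurable parabola plus $\sigma$ times an independent integrated Brownian motion. Since $\omega\ge0$, we may drop the indicator of $\{t<\zeta\}$ and apply Lemma~\ref{lem.window} to the latter process with exponent $p'$.

H\"older's inequality transfers this bound to $\p$ with exponent $p$. By Minkowski's inequality in $\mu$, the left side of \eqref{eq.A} is at most
\[C\Lambda^{1-2/q}\ell+C\ell^{-1/2}\Lambda^{\vartheta/q+1-1/p'}\le\frac C{\sqrt{\ell\tau}}\Big(\tau^2\Lambda+\sqrt{\tau\Lambda^{2\vartheta/q+2-2/p'}}\Big).\]
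The bracket tends to $0$ with $\rho$, by \eqref{eq.alpha}. So \eqref{eq.A} holds for small $\rho$.

\emph{Step 4: the first window.} Apply \eqref{eq.A} with $s=0$ and dyadic $\ell$. For $0<\ell_0\le\tau$ this gives
\[\Big\|\int_{\ell_0}^\tau A_t\,\dd t\Big\|_p\le\frac C{\sqrt{\ell_0\tau}}.\]
In case (1), take $\ell_0=\rho^{2/3}$ and use $A\le C\Lambda/\rho$ on $[0,\ell_0]$. We obtain $\|\int_0^\tau A\|_p\le C\Lambda\rho^{-1/3}$.

In case (2), take $\ell_0=\Lambda^{-2}$. Then $\int_0^{\ell_0\wedge\zeta}|\Gamma_t|^2\,\dd t\le C$, so the whole drift can be removed at constant cost. It remains to bound the $L^2$ norm of
\[M_0=\int_0^{\ell_0}\omega(\theta_0+t\nu_0+\sigma I_t)\,\dd t .\]
By \eqref{eq.osc} with $R=1$, we have $\int\omega\le C\Lambda^{(d+\vartheta)/q}$. Since $\theta_0$ has a bounded density, the same bound holds for $\e\,\omega(\theta_0+s\nu_0+\sigma I_s)$. Using \eqref{eq.two} conditionally on $(\theta_0,\nu_0)$, we get
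\[\e M_0^2\le C\Lambda^{(d+2\vartheta)/q}\int_0^{\ell_0}\!\!\int_s^{\ell_0}\frac{\dd t\,\dd s}{\sqrt s\,(t-s)+\rho}\le C\Lambda^{C}.\]
Hence $\|\int_0^\tau A\|_p\le C\Lambda^C$ in case (2).

\emph{Step 5: conclusion.} By the Cauchy--Schwarz inequality and $p\le2$, the event $\{\zeta<S\}$ contributes at most $C\rho$ to $\|\mathcal D\|_p$. Lemma~\ref{lem.gron} and \eqref{eq.major} now give
\[\|\mathcal D\|_p\le C\rho^{2/3}e^{C\Lambda^\alpha}\quad\text{in case (1)},\qquad\|\mathcal D\|_p\le C\rho\,e^{C\Lambda^\alpha}\quad\text{in case (2)}.\]
Since $\alpha<1$, this proves (1), and it proves (2) for $p<p_*$.

Finally let $p\ge p_*$. For $1\le p_0<p_*$ and $\varepsilon\in(0,1)$, H\"older's inequality and the boundedness of all moments give $\e\mathcal D^p\le C(\e\mathcal D^{p_0})^{1-\varepsilon}$. Taking $p_0$ close to $p_*$ and $\varepsilon$ small yields $\|\mathcal D\|_p\le C\rho^{p_*/p-\delta}$.
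\end{proof}

\end{document}
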